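# HOW MANY DATA MUST SURVIVE CENSORING? EXACT LIMITS FOR REGRESSIONS WITH BOUNDED NOISE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An adaptive censor scans $N$ data once, keeps $d$ of them, and estimates $p$ regression coefficients lying in the unit ball. The best attainable accuracy is determined here for white Gaussian regressors and noise whose density is bounded above and away from zero on a known support interval. As $p$ and $N/p$ grow with $d/p\to a$, the minimax root-mean-square error is $(N/p)^{-(1-e^{-a})+o(1)}$. Error $O(p/N)$, which for uniform noise is optimal even without censoring, takes exactly $(1+o(1))\,p\ln\ln(N/p)$ data. A normalized LMS recursion with precomputed thresholds attains both limits. The converse covers all causal censoring sets, all estimators, and all sub-Gaussian regressors. The results extend to densities that vanish polynomially at their endpoints. A second scheme reaches error $O(p/N)$ with $O(p\ln\ln N)$ data for any known isotropic sub-Gaussian regressor law.

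## 1. INTRODUCTION

Data streams often arrive faster than they can be stored or transmitted. Berberidis, Kekatos, Wang, and Giannakis [1] proposed *adaptive censoring* (AC) as a remedy: a datum is dropped whenever the current estimate predicts it well. They gave error bounds for censored least mean-square (LMS) and recursive least-squares iterations under Gaussian noise. Their sequel [2] notes a kinship with set-membership filtering [3], where the noise is bounded. These works leave open how few data any such method can afford to keep.

The question is most pressing for bounded noise, such as quantization error. The full dataset then supports errors decaying as $1/N$, compared with $1/\sqrt N$ for least-squares (LS) [4], [5], [6]. The estimators in those works operate on the whole sample, whereas a censor must decide on arrival. Kaczmarz and cutting-plane iterations halve the error in about $p$ updates [7], [8], which suggests a budget of order $p\ln(N/p)$.

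This work shows that the right budget for white Gaussian regressors is $p\ln\ln(N/p)$, including the leading constant for large $p$. It also finds the exact error exponent for every budget proportional to $p$. For instance, $0.7p$ adaptively chosen data asymptotically outperform LS applied to all $N$.

Two known ideas enter the algorithms. Choosing the best of many Gaussian directions gains a logarithmic factor per step, as in Motzkin's method [9] and sparse regression codes [10]. Trading many free shallow cuts for a few costly deep ones yields doubly logarithmic regret in posted pricing [11] and its contextual extension [12]. The pricing lower bounds concern binary feedback with adversarial contexts, and do not apply to random regressors with real-valued responses. The converse here accounts for information at all resolutions simultaneously. To my knowledge, neither the tradeoff nor the doubly logarithmic budget was previously known for censored regression.

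*Notation.* Boldface letters are vectors or matrices, $\|\cdot\|$ is the Euclidean norm, and $a^+:=\max\{a,0\}$. The positive constants $c$ and $C$ may change between occurrences. They depend only on the constants in the assumptions, never on $p$, $d$, or $N$.

## 2. PROBLEM FORMULATION

Consider the stream

$$y_n=\mathbf x_n^T\boldsymbol\theta_0+v_n,\qquad n=1,\dots,N,\qquad \|\boldsymbol\theta_0\|\le1, \tag{1}$$

where $\{\mathbf x_n\}\subset\mathbb R^p$ and $\{v_n\}$ are independent i.i.d. sequences. The horizon $N$ is known, and $M:=N/p\ge3$. Throughout, the noise density $f$ vanishes outside $(-1,1)$ and obeys

$$f_-(1-|v|)^{\alpha-1}\le f(v)\le f_+(1-|v|)^{\alpha-1},\qquad |v|<1, \tag{2}$$

for known $\alpha\ge1$ and $f_\pm>0$. Uniform and truncated Gaussian noise have $\alpha=1$. By (2), the noise falls within $t\le1$ of a specified endpoint with probability between $ct^\alpha$ and $Ct^\alpha$.

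Each result uses one of the following conditions, where $\kappa\ge1$ and $\mathbf u$ ranges over unit vectors.

- **(r1)** The law of $\mathbf x_n$ is rotation invariant, and $\Pr(\|\mathbf x_n\|\ge\sqrt p/\kappa)\ge1/\kappa$.
- **(r2)** $\mathbb E\exp\{(\mathbf x_n^T\mathbf u)^2/\kappa^2\}\le2$.
- **(r3)** $\mathbb E[\mathbf x_n\mathbf x_n^T]=\mathbf I$ and $\mathbb E|\mathbf x_n^T\mathbf u|\ge1/\kappa$.

The law $\mathcal N(\mathbf 0,\mathbf I)$ satisfies all three with $\kappa=2$. By Hölder's inequality, an isotropic law satisfying (r2) also satisfies (r3) after enlarging $\kappa$.

As in [1], the estimator receives

$$z_n:=\begin{cases}*, & y_n\in\mathcal C_n\\ y_n, & \text{otherwise.}\end{cases} \tag{3}$$

A *scheme* chooses the measurable set $\mathcal C_n$ from

$$H_n:=(\text{an independent random seed},\ \mathbf x_1,\dots,\mathbf x_n,\ z_1,\dots,z_{n-1}),$$

and computes $\hat{\boldsymbol\theta}$ from $(H_N,z_N)$. Censored responses are lost for good. The scheme has *budget* $d$ if the expected number of uncensored data is at most $d$ for every $\boldsymbol\theta_0$. The quantity of interest is

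$$\varepsilon^*(d):=\inf_{\text{schemes with budget }d}\ \sup_{\|\boldsymbol\theta_0\|\le1}\big(\mathbb E\|\hat{\boldsymbol\theta}-\boldsymbol\theta_0\|^2\big)^{1/2}.$$

The converse lets a scheme know $f$ and remember all regressors. The algorithms need neither, and they respect their budgets on every realization.

Errors will be measured on a logarithmic scale. The *level* of a radius $r$, and its inverse, are

$$L(r):=\ln(Mr^\alpha),\qquad r(L):=(e^L/M)^{1/\alpha}.$$

The initial uncertainty has level $\ln M$. A bounded level means an error of order $M^{-1/\alpha}$.

## 3. ADAPTIVE CENSORING UNDER BOUNDED NOISE

**First-order algorithm.** Start from $\hat{\boldsymbol\theta}_0=\mathbf 0$ and form the innovation $e_n:=y_n-\mathbf x_n^T\hat{\boldsymbol\theta}_{n-1}$. If $|e_n|\le1+\beta\|\mathbf x_n\|$, censor the datum and keep the estimate. Otherwise set

$$\hat{\boldsymbol\theta}_n=\hat{\boldsymbol\theta}_{n-1}+\Big(1-\frac1{|e_n|}\Big)\frac{\mathbf x_ne_n}{\|\mathbf x_n\|^2}. \tag{4}$$

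This is the AC-LMS iteration of [1] with the step size of [3], and it costs $O(p)$ operations per datum. The new ingredient is the schedule for $\beta$.

Let $\bar p:=p+1+2\alpha$ and $\ell(L):=L-\sqrt L$. Starting from $r_0=1$, and writing $L_i:=L(r_i)$, define

$$s_i:=e^{-\ell(L_i)/\bar p},\qquad \beta_i:=r_i\sqrt{1-s_i^2},\qquad \eta_i:=\frac{s_i^2}{16L_i},\qquad r_{i+1}:=(1-\eta_i)r_i.$$

Epoch $i$ applies the threshold $\beta_i$ to the next $n_i$ data, where

$$n_i:=\lceil40\bar pL_i/q_i\rceil,\qquad q_i:=\gamma(\eta_ir_i)^\alpha s_i^{p-1}/\sqrt{L_i},$$

and $\gamma$ is a small constant. Given a target level $\lambda$, the epochs with $L_i\ge\lambda$ are run. The algorithm halts earlier if the number of updates reaches

$$d_\lambda:=\Big\lceil\frac{\bar p}{\alpha}\Big(\ln\frac{\ln M}{\lambda}+\frac4{\sqrt\lambda}\Big)\Big\rceil. \tag{5}$$

**Proposition 1.** *Assume (2) and (r1). There are constants $\gamma,\lambda_0>0$ such that, for every $p\ge1$ and $\lambda_0\le\lambda\le\ln M$, the algorithm reads at most $N$ data, keeps at most $d_\lambda$ of them, and satisfies*

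$$\mathbb E\|\hat{\boldsymbol\theta}-\boldsymbol\theta_0\|^2\le2\,r(\lambda)^2.$$

Intuitively, at level $L$ there is time to wait for a regressor whose alignment with the error has probability about $e^{-L}$. Such a datum shrinks the error by a factor of about $e^{-L/p}$. Hence the level itself decays geometrically with the number of updates.

**Limits for all schemes.** No use of the information in $y_n\in\mathcal C_n$, and no amount of computation, improves this decay rate for large $p$.

**Proposition 2.** *Assume (2) and (r2), and let $\bar L:=\ln M-\alpha\ln(6\kappa\sqrt{\ln M})$.*

*(a) For every $K>1$ there is a constant $C_K$ with the following property. If a scheme with budget $d$ has mean-square error at most $r(\lambda)^2$ for all $\|\boldsymbol\theta_0\|\le1$, where $0<\lambda<\bar L$, then*

$$\frac p\alpha\ln\frac{\bar L}{\lambda}\le Kd+\frac{C_K(d+p)}{\lambda}. \tag{6}$$

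*(b) If in addition $\int(\sqrt{f(v-t)}-\sqrt{f(v)})^2dv\le C|t|^\alpha$ for all $t$, then $\varepsilon^*(N)\ge cM^{-1/\alpha}$.*

Part (b) records the uncensored benchmark familiar from nonregular estimation [4], [5]. Its condition holds for uniform and truncated Gaussian noise, and for $f\propto(1-v^2)^{\alpha-1}$ with $1\le\alpha<2$.

**The exact tradeoff.** Combining the two propositions gives the main result.

**Proposition 3.** *Assume (2) and $\mathbf x_n\sim\mathcal N(\mathbf 0,\mathbf I)$.*

*(a) If $p\to\infty$ and $M\to\infty$ at arbitrary relative rates, and $d/p\to a\in(0,\infty)$, then*

$$\varepsilon^*(d)=M^{-(1-e^{-\alpha a})/\alpha+o(1)}. \tag{7}$$

*(b) Fix a sufficiently large constant $A$, and let $d^*$ be the least integer $d$ with $\varepsilon^*(d)\le AM^{-1/\alpha}$. As $M\to\infty$, uniformly in $p\ge1$,*

$$(1-o(1))\frac p\alpha\ln\ln M\ \le\ d^*\ \le\ (1+o(1))\frac{p+1+2\alpha}{\alpha}\ln\ln M.$$

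*Proof.* For (a), take $\lambda=b\ln M$ with $b\in(0,1)$. If $b>e^{-\alpha a}$, then $d_\lambda\le d$ eventually, and Proposition 1 gives $\varepsilon^*(d)\le\sqrt2M^{-(1-b)/\alpha}$. If $b<e^{-\alpha a}$, then (6) eventually fails for $K$ close to one, since $\bar L/\ln M\to1$. Hence $\varepsilon^*(d)\ge M^{-(1-b)/\alpha}$.

For (b), the upper bound is Proposition 1 with $\lambda=\lambda_0$. The lower bound is (6) with $\lambda=\ln\ln M$, followed by $K\downarrow1$. ∎

For $\alpha=1$, the exponent $1-e^{-a}$ is about $0.63$, $0.95$, and $0.99$ at $d=p$, $3p$, and $5p$. It exceeds the exponent $1/2$ of full-data LS once $a>\ln2$.

Random projections and leverage sampling [13], the competitors in [1], behave very differently. Suppose $d<p$ linear combinations of the data are chosen without looking at the responses. They leave a subspace of dimension at least $p-d$ unobserved. Averaging $\boldsymbol\theta_0$ over the unit sphere then shows that the worst-case mean-square error is at least $1-d/p$, however large $N$ is.

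**General regressors.** Proposition 1 relies on occasional regressors that are well aligned with the error, and discrete designs may offer none. The doubly logarithmic order nevertheless persists.

**Proposition 4.** *Assume (2) and (r3), and let the regressor law be known. For $N\ge16$, there is a scheme whose censoring sets are intervals, which keeps at most $Cp\ln\ln N$ data and has mean-square error at most $CM^{-2/\alpha}$.*

Together with (6), this gives $d^*=\Theta(p\ln\ln N)$ for every known isotropic sub-Gaussian design, as $N\to\infty$ with $N\ge p^{1+c}$.

Some restrictions should be kept in mind. The noise bound must be known, and Gaussian noise is not covered. The leading constant is identified only for large $p$. The scheme of Proposition 4 uses quantiles of convex bodies, and no claim is made about its running time.

## 4. PROOFS

### Proof of Proposition 1

Take $\lambda_0\ge4$, and first run the algorithm without the cap (5). Write $\boldsymbol\delta:=\boldsymbol\theta_0-\hat{\boldsymbol\theta}_{n-1}$, so that $e_n=\mathbf x_n^T\boldsymbol\delta+v_n$.

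*Step 1: effect of an update.* For an uncensored datum, set $g:=(|e_n|-1)/\|\mathbf x_n\|>\beta$ and $\mathbf u:=\operatorname{sign}(e_n)\mathbf x_n/\|\mathbf x_n\|$. Since $|v_n|\le1$, we have $\mathbf u^T\boldsymbol\delta\ge g$. The new error is $\boldsymbol\delta-g\mathbf u$, and

$$\|\boldsymbol\delta-g\mathbf u\|^2\le\|\boldsymbol\delta\|^2-\beta^2. \tag{8}$$

So the error never increases. If $\|\boldsymbol\delta\|\le r_i$ in epoch $i$, an update multiplies its norm by at most $s_i$.

*Step 2: probability of an update.* We claim that whenever $\|\boldsymbol\delta\|>r_{i+1}$ in epoch $i$, the next datum is uncensored with probability at least $q_i$.

Drop the index $i$, and put $t:=\sqrt{1-s^2}$ and $t':=t(1+\eta)/(1-\eta)$. Since $t^2\le2L/\bar p$,

$$1-t'^2\ge s^2-8\eta t^2\ge s^2(1-1/\bar p).$$

Let $\phi$ be the angle between $\mathbf x_n$ and $\boldsymbol\delta$. Under (r1) it may be taken independent of $\|\mathbf x_n\|$. For $p\ge2$ and $m:=(p-1)/2$, the variable $\sin^2\phi$ has the Beta$(m,1/2)$ law. Therefore $Z:=-m\ln\sin^2\phi$ has density

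$$\frac{e^{-z}(1-e^{-z/m})^{-1/2}}{mB(m,1/2)}\ge\frac{e^{-z}z^{-1/2}}{\sqrt m\,B(m,1/2)}\ge c\,e^{-z}z^{-1/2}.$$

The event $|\cos\phi|\ge t'$ contains $\{Z\ge(p-1)\ln(1/s)+1/2\}$, and $(p-1)\ln(1/s)\le L$. Hence

$$\Pr(|\cos\phi|\ge t')\ge c\,s^{p-1}/\sqrt L.$$

This bound is trivial for $p=1$.

On that event, $|\mathbf x_n^T\boldsymbol\delta|\ge(1+\eta)\beta\|\mathbf x_n\|$. Also $pt^2\ge p(1-e^{-2/\bar p})\ge c$. So if $\|\mathbf x_n\|\ge\sqrt p/\kappa$, the surplus $\eta\beta\|\mathbf x_n\|$ is at least $c\eta r$. The datum is then uncensored whenever $v_n$ lies within $c\eta r$ of the endpoint having the sign of $\mathbf x_n^T\boldsymbol\delta$. Multiplying the three probabilities proves the claim for small $\gamma$.

*Step 3: duration and failures.* Say that epoch $i$ fails if it starts with error at most $r_i$ and ends with error above $r_{i+1}$. A failing epoch has fewer than $\bar p$ updates, because $s_i^{\bar p}\le e^{-2}<1-\eta_i$. Step 2 and the Chernoff bound give

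$$\Pr(\text{epoch }i\text{ fails})\le\Pr\big(\mathrm{Bin}(n_i,q_i)<\bar p\big)\le e^{-n_iq_i/8}\le e^{-5L_i}.$$

Each epoch lowers the level by at least $\eta_i$. For an integer $j$, at most $Cje^{2\ell(j)/\bar p}$ epochs therefore have $L_i\in[j,j+1)$. Using $pr_i^{-\alpha}=Ne^{-L_i}$ and $p-1+2\alpha=\bar p-2$, each of them has length

$$n_i\le CNj^{\alpha+3/2}e^{-j}e^{\ell(j)(\bar p-2)/\bar p}.$$

For $\lambda_0$ large enough, and since $\bar p\ge4$, it follows that

$$\sum_in_i\le CN\sum_{j\ge\lambda_0-1}j^{\alpha+5/2}e^{-\sqrt j}\le N,$$

$$\sum_ir_i^2e^{-5L_i}\le CM^{-2/\alpha}\sum_{j\ge\lambda_0-1}je^{j/2-3j}\le M^{-2/\alpha}. \tag{9}$$

*Step 4: number of updates.* Let $\Lambda:=L(\|\boldsymbol\delta\|)$. If no earlier epoch has failed, then $\Lambda\le L_i$ throughout epoch $i$, and each update lowers $\Lambda$ by at least $\alpha\ell(L_i)/\bar p$. Since $\ell$ is increasing on $[4,\infty)$, the update either brings $\Lambda$ to at most $\lambda$ or lowers $\int_\lambda^\Lambda dt/\ell(t)$ by at least $\alpha/\bar p$. Initially this integral is at most

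$$\int_\lambda^{\ln M}\frac{dt}{t-\sqrt t}=2\ln\frac{\sqrt{\ln M}-1}{\sqrt\lambda-1}\le\ln\frac{\ln M}\lambda+\frac4{\sqrt\lambda}.$$

Thus $d_\lambda$ such updates bring the error to at most $r(\lambda)$.

Now restore the cap. If no epoch fails before halting, the final error is at most $r(\lambda)$. If the first failure occurs in epoch $i$, the final error is at most $r_i$. By (9), the mean-square error is at most $r(\lambda)^2+M^{-2/\alpha}\le2r(\lambda)^2$. ∎

### Proof of Proposition 2

Let $\rho:=1/(6\kappa\sqrt{\ln M})$, so that $L(\rho)=\bar L$. Draw the parameter $\boldsymbol\theta$ uniformly from the cube $[-\rho/\sqrt p,\rho/\sqrt p]^p$.

*Step 1: information needed at each resolution.* Fix $L\in[\lambda,\bar L]$ and put $r:=r(L)$. Divide every side of the cube into $\lceil\rho/r\rceil$ equal parts, and let $G$ be the cell containing $\boldsymbol\theta$. Its side lies between $r/\sqrt p$ and $2r/\sqrt p$.

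Given $G$, the differential entropy of $\boldsymbol\theta$ is at least $p\ln(r/\sqrt p)$. Given also the data, it is at most $\frac p2\ln(2\pi e\,r(\lambda)^2/p)$, by the Gaussian maximum-entropy bound. The seed and each fresh regressor carry no information about $\boldsymbol\theta$. The chain rule thus yields

$$\frac p\alpha(L-\lambda)-2p\le\sum_{n=1}^NI(\boldsymbol\theta;z_n\mid H_n,G). \tag{10}$$

*Step 2: information in one datum.* Fix $n$ and omit it from the notation. Let $U:=\mathbf x^T\boldsymbol\theta$, and let $\mathcal R$ be the event that the datum is uncensored. Denote by $f_H$ and $f_G$ the conditional densities of $y$ given $H$ and given $(H,G)$. Define

$$T:=\ln\frac{f(v)}{f_H(y)},\qquad T_G:=\ln\frac{f(v)}{f_G(y)}.$$

Note that $T$ does not depend on $L$.

With $w:=\Pr(\mathcal R\mid H,G)$, the symbol $*$ contributes at most $\mathbb E[-(1-w)\ln(1-w)]\le\Pr(\mathcal R)$ to the mutual information. Uncensored values contribute $\mathbb E[1_{\mathcal R}T_G]$. Moreover,

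$$\mathbb E[1_{\mathcal R}(T_G-T)^+]\le\mathbb E\Big[1_{\mathcal R}\frac{f_H(y)}{f_G(y)}\Big]\le\Pr(\mathcal R).$$

Splitting according to whether $T\le KL$ gives

$$I(\boldsymbol\theta;z\mid H,G)\le\mathbb E[1_{\mathcal R}T^+1_{\{T\le KL\}}]+2\Pr(\mathcal R)+\mathbb E[1_{\mathcal R}T_G^+1_{\{T>KL\}}]. \tag{11}$$

*Step 3: the last term is at most $C\Pr(\mathcal R)+C_K/M$.* Draw $\tilde U$ from the law of $U$ given $(H,G)$, conditionally independently of everything else. Set

$$D:=\mathbb E\big[|U-\tilde U|\ \big|\ H,\boldsymbol\theta\big].$$

The parameter is within $r$ of the center of its cell and is independent of $\mathbf x$. Hence (r2) and Jensen's inequality give $(\mathbb ED^m)^{1/m}\le C_mr$ for every $m\ge1$.

Let $\mathcal B:=\{1-|v|<4D\}$. Since $v$ is independent of $(H,\boldsymbol\theta)$,

$$\Pr(\mathcal B\mid H,\boldsymbol\theta)\le CD^\alpha.$$

Outside $\mathcal B$, Markov's inequality gives $|U-\tilde U|\le(1-|v|)/2$ with conditional probability at least $1/2$. By (2),

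$$f_G(y)=\mathbb E[f(v+U-\tilde U)\mid H,\boldsymbol\theta,v]\ge cf(v).$$

So $T_G\le C$ outside $\mathcal B$, and this part contributes at most $C\Pr(\mathcal R)$.

Next let $\mathcal A:=\{|U|\le1/4\}$. By the Cauchy–Schwarz inequality,

$$\mathbb Ee^{T_G/2}\le\sqrt{f_+}\,\mathbb E\!\int\!\sqrt{f_G}\le\sqrt{\pi f_+\mathbb E(1+y^2)}\le C.$$

Thus $T_G^+$ has a bounded second moment, and (r2) gives

$$\mathbb E[T_G^+1_{\mathcal A^c}]\le C\Pr(\mathcal A^c)^{1/2}\le Ce^{-1/(32\kappa^2\rho^2)}\le C/M. \tag{12}$$

It remains to treat $\mathcal A\cap\mathcal B$. Let $\nu$ be the law of $U$ given $H$, and on $\mathcal A$ put

$$W:=\min\big\{\nu([-1/4,U]),\ \nu([U,1/4])\big\}.$$

Define $W_G$ in the same way from the law of $U$ given $(H,G)$. Both are functions of $(H,\boldsymbol\theta)$. The probability integral transform gives

$$\Pr(\mathcal A,\,W\le t)\le2t,\qquad\Pr(\mathcal A,\,W_G\le t)\le2t. \tag{13}$$

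If $v\ge0$ and $0\le t\le1/2$, then $1-|v-t|\ge(1-v)/2$. Since $\alpha\ge1$, this implies $f(v-t)\ge cf(v)$. The symmetric statement holds for $v<0$. Therefore, on $\mathcal A$,

$$f_H(y)\ge cf(v)W,\qquad f_G(y)\ge cf(v)W_G.$$

Averaging first over $v$,

$$\mathbb E[T_G^+1_{\mathcal A\cap\mathcal B}1_{\{T>KL\}}]\le C\,\mathbb E\Big[D^\alpha\Big(1+\ln\frac1{W_G}\Big)1_{\mathcal A}1_{\{W\le Ce^{-KL}\}}\Big]. \tag{14}$$

Apply Hölder's inequality with exponent $K$ on the last indicator and exponent $2K/(K-1)$ on each of the first two factors, keeping the restriction to $\mathcal A$. By (13) and the moment bound on $D$, the right side of (14) is at most $C_Kr^\alpha e^{-L}=C_K/M$. This completes Step 3.

*Step 4: combining the resolutions.* Sum (11) over $n$, and use (10) and $N/M=p$. For every $L\in[\lambda,\bar L]$,

$$\frac p\alpha(L-\lambda)\le\sum_n\mathbb E[1_{\mathcal R_n}T_n^+1_{\{T_n\le KL\}}]+C_K(d+p). \tag{15}$$

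Let $\mu$ be the measure on $[\lambda,\bar L]$ with density $L^{-2}$ and an atom of mass $1/\bar L$ at $\bar L$. Then $\mu([L,\bar L])=1/L$. Its total mass is $1/\lambda$, and

$$\int(L-\lambda)\,d\mu=\ln\frac{\bar L}\lambda,\qquad t\,\mu\{L:L\ge t/K\}\le K\quad\text{for all }t>0.$$

When (15) is integrated against $\mu$, each uncensored datum therefore contributes at most $K$ to the sum. This proves (6).

*Part (b).* Use the same prior with $\rho$ replaced by $r:=M^{-1/\alpha}$. Take a single cell and no censoring, so that $T_G=T$. With $a:=f(y-U)$ and $b:=f_H(y)$,

$$I(\boldsymbol\theta;y\mid H)=\mathbb E\int\big(a\ln(a/b)-a+b\big)dy.$$

Where $a\le Cb$, the integrand is at most $(a-b)^2/b\le C(\sqrt a-\sqrt b)^2$. Convexity of the squared Hellinger distance bounds this part by $C\,\mathbb E|U-\tilde U|^\alpha\le Cr^\alpha$.

The remaining part is at most $\mathbb E[T^+1_{\mathcal B}]$. The arguments for (12) and (14), without the indicator involving $L$, bound it by $Ce^{-1/(32\kappa^2r^2)}+Cr^\alpha\le Cr^\alpha$. The total information is thus at most $CNr^\alpha=Cp$. The entropy comparison of Step 1 now gives $\varepsilon^*(N)\ge cr$. ∎

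### Proof of Proposition 4

*Step 1: a stage.* Suppose an estimate within $r\le1$ of $\boldsymbol\theta_0$ is available. Fix $k\ge k_0\ln N$, where $k_0$ is a large constant, and put $t:=r/k^5$. The following stage reduces the error to $r/k$.

Maintain a convex body $\mathcal V$, initially the ball of radius $2r$ around the estimate. For $\boldsymbol\theta$ uniform on $\mathcal V$, let $\mathbf m$ and $\boldsymbol\Sigma$ be its mean and covariance. Set $w^2:=\operatorname{tr}\boldsymbol\Sigma$ and $w(\mathbf x)^2:=\mathbf x^T\boldsymbol\Sigma\mathbf x$.

Let $\mathcal J(\mathbf x)$ be the interval between the $1/k$ and $1-1/k$ quantiles of $\mathbf x^T\boldsymbol\theta$. The function

$$g(\boldsymbol\theta):=\mathbb E_{\mathbf x}\operatorname{dist}\big(\mathbf x^T\boldsymbol\theta,\mathcal J(\mathbf x)\big)$$

is convex and 1-Lipschitz. With $b(\mathbf x):=t\|\mathbf x\|/(2\sqrt p)$, a *round* censors every datum satisfying

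$$\operatorname{dist}(y_n,\mathcal J(\mathbf x_n))\le1+b(\mathbf x_n).$$

The round ends in one of two ways.

- A datum is uncensored. Keep the part of $\mathcal V$ where $\mathbf x_n^T\boldsymbol\theta$ lies beyond $\mathcal J(\mathbf x_n)$ on the side of $y_n$. This divides the volume by $k$.
- A *timeout* occurs, after $\lceil k^{12+5\alpha}/r^\alpha\rceil$ censored data. If $w\le r/k^2$, end the stage with the estimate $\mathbf m$. Otherwise replace $\mathcal V$ by $\mathcal V\cap\{g\le2t\}$.

*Step 2: timeouts certify $g(\boldsymbol\theta_0)\le t$.* Suppose $g(\boldsymbol\theta_0)>t$, and let

$$Z:=\big(\operatorname{dist}(\mathbf x^T\boldsymbol\theta_0,\mathcal J(\mathbf x))-b(\mathbf x)\big)^+.$$

Then $\mathbb EZ\ge t/2$. The interval $\mathcal J(\mathbf x)$ contains the median of $\mathbf x^T\boldsymbol\theta$, which is within $w(\mathbf x)$ of the mean. Hence $\mathbb EZ^2\le(\|\boldsymbol\theta_0-\mathbf m\|+w)^2\le25r^2$.

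The Paley–Zygmund inequality gives $\Pr(Z\ge t/4)\ge k^{-10}/400$. By (2), each datum is uncensored with probability at least $cr^\alpha k^{-10-5\alpha}$. A timeout therefore has probability at most $e^{-ck^2}\le N^{-4}$.

There are at most $N$ rounds overall. So, outside an event of probability $N^{-3}$, every timeout has $g(\boldsymbol\theta_0)\le t$. Assume this in Steps 3 and 4.

*Step 3: every timeout makes progress.* By Chebyshev's inequality, $\mathcal J(\mathbf x)$ lies within $\sqrt k\,w(\mathbf x)$ of $\mathbf x^T\mathbf m$. At a final timeout, (r3) then gives

$$\|\boldsymbol\theta_0-\mathbf m\|\le\kappa(t+\sqrt k\,w)\le r/k.$$

Now consider a timeout with $w>r/k^2$. The law of $\mathbf x^T\boldsymbol\theta$ is log-concave. A log-concave density on the line is at most the reciprocal of its standard deviation [14, Lemma 5.5]. Each of the two tails of mass $1/k$ therefore contributes at least $w(\mathbf x)/(2k^2)$ to the mean distance from $\mathcal J(\mathbf x)$.

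Diagonalizing $\boldsymbol\Sigma$ and applying Jensen's inequality to the Euclidean norm, (r3) yields $\mathbb Ew(\mathbf x)\ge w/\kappa$. Together with the median bound above, this shows that

$$\mathbb Eg(\boldsymbol\theta)\ge\frac w{\kappa k^2}\ge4t,\qquad\mathbb Eg(\boldsymbol\theta)^2\le2w^2.$$

By Paley–Zygmund, the timeout removes a fraction at least $1/(8\kappa^2k^4)\ge k^{-5}$ of the volume.

*Step 4: the volume cannot collapse.* Put $\sigma:=t/k$, and let $\boldsymbol\xi$ be uniform on $[-\sigma/\sqrt p,\sigma/\sqrt p]^p$. The point $\boldsymbol\theta_0+\boldsymbol\xi$ lies in the initial ball. It survives all timeouts because $g$ is 1-Lipschitz. It survives the cut from an uncensored datum whenever $|\mathbf x_n^T\boldsymbol\xi|\le b(\mathbf x_n)$.

For fixed data, Hoeffding's inequality bounds the fraction of the cube that is ever removed by $2Ne^{-k^2/8}\le1/2$. The unit ball has volume at most $(2\pi e/p)^{p/2}$. Hence $\mathcal V$ always retains at least a fraction

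$$\frac12\Big(\frac\sigma{r\sqrt{2\pi e}}\Big)^p\ge k^{-7p}$$

of its initial volume.

A stage thus has at most $7p$ uncensored data and at most $7pk^5\ln k$ nonfinal timeouts. It has at most $pk^7$ rounds and reads at most $pk^{25\alpha}r^{-\alpha}$ data. If the volume ever falls below the displayed bound, the scheme aborts and returns $\mathbf 0$. This can happen only on the exceptional event of Step 2, and it costs at most one further uncensored datum.

*Step 5: chaining the stages.* Start with $r=1$. At level $L$, choose $k=e^{L/(50\alpha)}$. The stage reads at most $Ne^{-L/2}$ data and lowers the level to $0.98L$. Continue while $k\ge k_0\ln N$. This takes $O(\ln\ln N)$ stages and at most $N/2$ data, and leaves a level $L\le C\ln\ln N$.

Finish with iteration (4), in epochs that halve the radius $r$. Use $\beta=r/(24\kappa^2\sqrt p)$, and allow at most $\lceil576\kappa^4p\rceil$ updates per epoch. By (8), that many suffice.

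While the error $\boldsymbol\delta$ has norm above $r/2$, the Paley–Zygmund and Markov inequalities give

$$\Pr\Big(|\mathbf x^T\boldsymbol\delta|\ge\frac r{4\kappa},\ \|\mathbf x\|\le3\kappa\sqrt p\Big)\ge\frac1{4\kappa^2}-\frac1{9\kappa^2}.$$

On this event, noise within $r/(8\kappa)$ of the appropriate endpoint forces an update. So updates have probability at least $cr^\alpha$. As in the proof of Proposition 1, an epoch of length $\lceil CpL/r^\alpha\rceil=\lceil CNLe^{-L}\rceil$ fails with probability at most $e^{-5L}$.

Stop once $L$ falls below a large constant $\lambda_1$, and project the estimate onto the unit ball. These $O(\ln\ln N)$ epochs read at most $N/2$ data and keep $O(p\ln\ln N)$ of them. The mean-square error is at most

$$r(\lambda_1)^2+\sum_{\text{epochs}}r(L)^2e^{-5L}+4N^{-3}\le CM^{-2/\alpha}.\qquad∎$$
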